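# COMPARING PAIRS: A SHORT PROOF THAT TREATMENT DISPLACES RETROSPECTIVE AUROC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A risk score that directs effective treatment is evaluated on outcomes it has helped to change. The main theorem of *Detecting Care* (Anonymous, 2026) quantifies the cost. An uninformative score falls below an AUROC of 0.5 by an amount given in closed form, and the loss stays above an explicit positive constant at every score quality. The original proof of the uniform bound uses stochastic orders, an exact shift of distribution functions, Slepian's inequality and an envelope for logistic risk. We replace these with a short calculation on pairs of ranks, using only the Chebyshev and rearrangement inequalities, both of which we prove. The resulting constant is strictly larger than the original one. The same calculation covers every nondecreasing score-based policy and needs neither normality nor a link function.

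## 1 INTRODUCTION

When high-scoring patients are treated and the treatment works, some who would have been cases are recorded as controls. The score then appears to discriminate less well (Pajouheshnia et al., 2017; Lenert et al., 2019). We call the loss of AUROC the *displacement*.

Anonymous (2026), hereafter DC, prove a theorem about the displacement in two parts. Their Proposition 1 computes it for a score that carries no information. Their Proposition 2 bounds it away from zero, uniformly in score quality, for a threshold policy with jointly normal score and severity. The first part is a substitution into a classical identity. Nearly all the work is in the second, which takes four auxiliary lemmas and a final estimate.

Much of that work comes from ranking cases against *controls*, whose score distribution changes with quality. We rank both groups against the *whole cohort*, whose ranks are always uniform. Our contributions are the following.

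1. **A shorter proof.** One nonnegative kernel controls both the fall in the mean rank of cases and the rise in the mean rank of controls. It gives the sign and the size of the displacement together, without comparing one quality with another.
2. **No loss of strength.** We prove both parts of the theorem and assume no result of DC. Our constant exceeds theirs at every parameter value.
3. **Fewer hypotheses.** Normality and the threshold form of the policy, which DC list as limitations, are replaced by monotonicity.

## 2 RELATED WORK

**Treatment and validation.** Pajouheshnia et al. (2017) use simulation to study how treatment in a validation cohort changes measured performance. For a binary feature, van Amsterdam et al. (2025) give conditions that fix the direction in which AUROC moves after deployment. For randomised trials, Chen et al. (2025) express the bias of AUROC exactly, through the untreated AUROC and the covariance of score rank with treatment effect.

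**The closest result.** The model and the theorem are due to DC, whose proof of the uniform bound is the only earlier one we know. We also take from them the idea of separating a case contribution from a control contribution, although our decomposition is different. Our deduction of Proposition 1 from the rank identity is the same as theirs.

**Classical tools.** The rank identity is the population form of the rank-biserial correlation (Cureton, 1956; Bamber, 1975), which Glass (1965) wrote as a difference of mean ranks. The Chebyshev and rearrangement inequalities, and the proofs we give, are standard (see Hardy et al., 1952). The sign of our case term corresponds to the fact that a progressive tax lowers a concentration index (Jakobsson, 1976; Kakwani, 1977). González-Pérez et al. (2026) use Chebyshev's inequality for a different ROC comparison, between raw and demographically corrected scores.

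## 3 METHODOLOGY

This section states the results, and Appendices A and B prove them. Appendix C, which the proofs do not use, compares our constant with that of DC. Integrals without limits run over $(0,1)$ in each variable.

### 3.1 SETUP

Let $z$ be a patient's state and $p_0(z)\in[0,1]$ the untreated risk, with mean $\mu\in(0,1)$. The score $S$ has a continuous distribution function $F$, so the rank $U=F(S)$ is uniform and determines $S$ almost surely. Treatment $T\in\{0,1\}$ and outcome $Y\in\{0,1\}$ follow

$$\mathbb P(T=1\mid U,z)=t(U,z),\qquad \mathbb P(Y=1\mid U,z,T)=p_0(z)\big(1-e(z)T\big),$$

where $t$ is the policy and $e$ the treatment effect. The untreated and recorded risks at rank $u$ are

$$m(u)=\mathbb E[p_0(z)\mid U=u],\qquad r(u)=\mathbb P(Y=1\mid U=u).$$

The retrospective AUROC $R$ is the probability that a random case ($Y=1$) outscores an independent random control ($Y=0$). For it to be defined, the event rate $P=\int r$ must lie in $(0,1)$, which we assume throughout. Let $R_0$ be the AUROC when $e\equiv0$, so that $r=m$. The displacement is $\Delta=R_0-R$.

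Finally, let $Q$ be the quantile function of $p_0(z)$. It describes the case mix and does not depend on the score.

### 3.2 THE RANK IDENTITY

**Lemma 1** (classical)**.**

$$R-\tfrac12=\frac{\operatorname{Cov}(U,r(U))}{P(1-P)}. \tag{1}$$

### 3.3 AN UNINFORMATIVE SCORE

**Proposition 1.** *Suppose $S$ is independent of $z$, and put $\kappa(u)=\mathbb E_z[p_0(z)e(z)t(u,z)]$. Then*

$$\tfrac12-R=\frac{\operatorname{Cov}(U,\kappa(U))}{P(1-P)},\qquad P=\mu-\int\kappa. \tag{2}$$

*Thus $R<\frac12$ if and only if the covariance is positive. It is positive if $\kappa$ is nondecreasing and not almost everywhere constant, and zero if $\kappa$ is constant.*

The function $\kappa$ is nondecreasing whenever $e\ge0$ and $t$ is nondecreasing in rank.

### 3.4 A UNIFORM BOUND ON THE DISPLACEMENT

With a constant effect $e$ and a policy $t(u)$ that depends on rank alone, treatment removes the fraction $d(u)=e\,t(u)$ of the risk at rank $u$. The next result needs only that this fraction and the untreated risk are both nondecreasing.

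**Proposition 2.** *Suppose $r=m(1-d)$, where $m,d:(0,1)\to[0,1]$ are nondecreasing. Put $\bar d=\int d$ and*

$$w(u)=\int_u^1(v-u)\big(d(v)-d(u)\big)\,\mathrm dv.$$

*Then*

$$\Delta\;\ge\;\frac{\int wQ}{\mu(1-\bar d)}+\mu\operatorname{Cov}(U,d(U)). \tag{3}$$

*The right side depends only on $d$ and the law of $p_0(z)$. It is positive unless $d$ is almost everywhere constant.*

In the model of DC, $z$ and $\varepsilon$ are independent standard normal variables, $p_0$ is nondecreasing, and a score of quality $q\in[0,1]$ is $S=qz+\sqrt{1-q^2}\,\varepsilon$. The top fraction $\pi\in(0,1)$ of scores is alerted, and $\delta\in(0,1]$ is the product of effect and adherence. Hence $d(u)=\delta\,\mathbf 1\{u>1-\pi\}$.

**Corollary 1.** *In this model, for every $q\in[0,1]$,*

$$\Delta(q)\;\ge\;\frac{\delta\pi}{\mu(1-\delta\pi)}\int_0^{1-\pi}\Big(1-\frac\pi2-u\Big)Q(u)\,\mathrm du\;+\;\frac{\mu\delta\pi(1-\pi)}2\;>\;0. \tag{4}$$

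The first term alone is at least the constant in equation (10) of DC (Appendix C). Corollary 1 therefore contains their Proposition 2, including its explicit bound.

### 3.5 CONSEQUENCES AND SCOPE

**Any uniform bound must depend on the case mix.** Take a perfect score, $m(u)=\mathbf 1\{u>1-\mu\}$, under a threshold policy with $\pi\ge\mu$ and $\delta<1$. The patients saved have mass $\delta\mu$ and the same score distribution as the remaining cases. So $\Delta=\delta\mu/\big(2(1-\mu+\delta\mu)\big)$, which is of order $\mu$ as $\mu\to0$, like the second term of (4). In this example the first term of (4) is zero, and the second keeps the bound positive.

**Monotonicity of the untreated risk cannot simply be omitted.** A score that ranks every untreated case below every control has $R_0=0$, and then $\Delta\le0$ under any policy.

## 4 DISCUSSION

Score quality enters our proof once, in checking that $m$ is nondecreasing. Table 1 shows what becomes of each step of the original argument.

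| Step in DC, Appendix B | Its purpose | In this proof |
|---|---|---|
| Lemma 3: likelihood-ratio and stochastic orders | Sign of the displacement | The kernel is nonnegative |
| Lemma 4: piecewise shift of the case distribution function | Size, for a threshold | Exchange $u$ and $v$ in one integral |
| Lemma 5: Slepian's inequality | Uniformity in $q$ | Chebyshev and rearrangement |
| Lemma 6: logistic envelope, maximised over $q$ | Bound on the control density | Not needed |

Table 1: The four auxiliary lemmas of DC and their replacements.

The result has limits. We do not claim that (3) is the best constant, or that $\Delta(q)$ is monotone in $q$. If the policy or the effect depends on severity, Proposition 2 applies only when the induced fraction $d$ is nondecreasing, and that fraction may then vary with the score.

## A THE RANK IDENTITY AND PROPOSITION 1

For bounded $f$ and $g$, expanding the product gives Korkine's identity,

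$$\operatorname{Cov}(f(U),g(U))=\iint_{u<v}\big(f(v)-f(u)\big)\big(g(v)-g(u)\big)\,\mathrm du\,\mathrm dv. \tag{5}$$

If both functions are nondecreasing, the integrand is nonnegative, so $\int fg\ge\int f\int g$. This is Chebyshev's inequality. For $f(u)=u$ it is strict unless $g$ is almost everywhere constant.

*Proof of Lemma 1.* Let $(S',U',Y')$ describe an independent second patient, and compute $\mathbb E[(Y-Y')\mathbf 1\{S>S'\}]$ in two ways. Only case–control pairs contribute and ties have probability zero, so it equals $P(1-P)\big(R-(1-R)\big)$. Averaging each of its two terms over the other patient gives instead

$$\mathbb E[YU]-\mathbb E[Y'(1-U')]=2\,\mathbb E\big[Y(U-\tfrac12)\big]=2\operatorname{Cov}(U,r(U)).\qquad\square$$

*Proof of Proposition 1.* Independence gives $r(u)=\mathbb E_z[p_0(z)(1-e(z)t(u,z))]=\mu-\kappa(u)$. Substituting in (1) gives (2), and the sign statements follow from (5). $\square$

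## B THE UNIFORM BOUND

*Proof of Proposition 2.* Write $c_0=\operatorname{Cov}(U,m(U))$ and $c=\operatorname{Cov}(U,r(U))$. Since $\frac1{x(1-x)}=\frac1x+\frac1{1-x}$, Lemma 1 gives

$$\Delta=A+B,\qquad A=\frac{c_0}{\mu}-\frac cP,\qquad B=\frac{c_0}{1-\mu}-\frac c{1-P}.$$

Here $A$ is the fall in the mean rank of cases and $B$ is the rise in the mean rank of controls. With $x_+=\max(x,0)$, define

$$K(u,v)=(v-u)_+\big(d(v)-d(u)\big)_+ .$$

This kernel is nonnegative, nondecreasing in $v$ and nonincreasing in $u$. Hence $w(u)=\int K(u,v)\,\mathrm dv$ is nonnegative and nonincreasing, and $\int w=\operatorname{Cov}(U,d(U))$ by (5). Chebyshev's inequality, applied to $m$ paired in turn with the identity, with $d$ and with $K(u,\cdot)$, gives

$$c_0\ge0,\qquad P\le\mu(1-\bar d),\qquad \int K(u,v)\,m(v)\,\mathrm dv\ge\mu\,w(u). \tag{6}$$

*Cases.* We have $\mu PA=P\int v\,m(v)\,\mathrm dv-\mu\int u\,r(u)\,\mathrm du$. Write this as a double integral, and add the values of the integrand at $(u,v)$ and $(v,u)$ for $u<v$. Using $r=m(1-d)$ and then (6),

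$$\mu PA=\iint(v-u)\,r(u)\,m(v)=\iint K(u,v)\,m(u)\,m(v)\;\ge\;\mu\int wm. \tag{7}$$

*Controls.* Since $c_0\ge0$ and $P\le\mu$, we have $(1-P)B\ge c_0-c=\operatorname{Cov}(U,m(U)d(U))$. Using (5), then $m(u)\le m(v)$ for $u<v$, then (6),

$$(1-P)B\ge\iint_{u<v}(v-u)\big(m(v)d(v)-m(u)d(u)\big)\ge\iint K(u,v)\,m(v)\;\ge\;\mu\int w. \tag{8}$$

*Rearrangement.* For $x\in(0,1)$ and $h=Q(x)$,

$$\int_0^x(m-h)=\mathbb E\big[(p_0(z)-h)\mathbf 1\{U\le x\}\big]\ge\mathbb E\big[\min(p_0(z)-h,\,0)\big]=\int_0^x(Q-h).$$

So $\int_0^x m\ge\int_0^xQ$, and by continuity this holds for all $x\in[0,1]$. Each set $\{w>\lambda\}$ is empty or an interval starting at $0$, so integrating over $\lambda>0$ gives $\int wm\ge\int wQ$.

Combining this with (7) and (8),

$$\Delta\ge\frac{\int wQ}{P}+\frac{\mu\operatorname{Cov}(U,d(U))}{1-P}.$$

Both numerators are nonnegative, $0<P\le\mu(1-\bar d)$ and $1-P\le1$, so (3) follows. By (5), the covariance is positive unless $d$ is almost everywhere constant. $\square$

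*Proof of Corollary 1.* Given $S=s$, the state has the law of $qs+\sqrt{1-q^2}\,\xi$ with $\xi$ standard normal. Since $q\ge0$ and $p_0$ is nondecreasing, $m$ is nondecreasing. For the threshold policy, $\bar d=\delta\pi$ and

$$w(u)=\delta\pi\Big(1-\frac\pi2-u\Big)\mathbf 1\{u\le1-\pi\},\qquad \int w=\frac{\delta\pi(1-\pi)}2.$$

Substituting in (3) gives (4). $\square$

## C COMPARISON WITH THE ORIGINAL CONSTANT

Let $\Phi$ be the standard normal distribution function, so that $Q=p_0\circ\Phi^{-1}$ almost everywhere. Put $\theta=1-\pi$ and $C(x)=\int_0^xQ$. After the substitution $x=\Phi(y)$, the constant defined in equation (10) of DC reads

$$\underline\Delta=\frac{\delta}{\mu(1-\delta\pi)}\int C\big(\min(x,\theta)\big)\,\big(1-\max(x,\theta)\big)\,\frac{1-\bar m(x)}{1-\mu}\,\mathrm dx,$$

where $\bar m\le1$ is an upper bound for $m$ that holds at every quality.

Any such envelope satisfies $\bar m\ge\mu$, because $m\equiv\mu$ at $q=0$. This can also be read directly from the envelope DC choose for a logistic risk with intercept $b_0$ and slope $b_1$. That envelope is at least $\min\{1,\exp(b_0+b_1^2/2)\}$, while $\mu\le\mathbb E\exp(b_0+b_1z)=\exp(b_0+b_1^2/2)$.

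The last factor of the integrand is therefore at most $1$, and the integral is at most

$$\pi\int_0^\theta C(x)\,\mathrm dx+\frac{\pi^2}2\,C(\theta)=\pi\int_0^\theta\Big(\theta-u+\frac\pi2\Big)Q(u)\,\mathrm du.$$

Since $\theta+\pi/2=1-\pi/2$, the constant $\underline\Delta$ is at most the first term of (4). Consequently, for every $q\in[0,1]$,

$$\Delta(q)\;\ge\;\underline\Delta+\tfrac12\,\mu\delta\pi(1-\pi)\;>\;\underline\Delta.\qquad\square$$
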